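# The number of continuous branches needed to project onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Song reduced the projections onto the intersection of an $\ell_1$ ball/sphere of radius $t$ and the unit $\ell_2$ ball/sphere in $\mathbb R^n$ to one scalar equation and a list of cases. We determine how few cases are possible when the output must be continuous within each case. Let $1<t<\sqrt n$ and $k=\lfloor t^2\rfloor$, and consider nonzero inputs $v$. The ball–ball problem needs one continuous branch. The ball–sphere problem needs exactly $n-k+1$, and exactly $\lceil n/k\rceil$ if a sufficiently small positive relative error in $v^Tx$ is allowed. The sphere–sphere problem needs exactly $n$ in both settings. For the nonnegative versions of the two nonconvex problems, we find the best error of $m$ branches in closed form, for every $m$ if $t^2$ is an integer and for all but at most one $m$ otherwise. For these versions and $2\le t^2\le n-1$, we also determine how close a continuous map can stay to the approximate projections.

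## 1 Introduction

The subject of this paper is the problem
$$\text{minimize } \tfrac12\|x-v\|_2^2\quad\text{subject to } x\in\Omega, \tag{1.1}$$
where $\Omega\subset\mathbb R^n$ is the convex set $\mathbb B_1^t\cap\mathbb B_2$ or one of the four nonconvex sets
$$\Omega_B=\mathbb B_1^t\cap\mathbb S_2,\qquad \Omega_S=\mathbb S_1^t\cap\mathbb S_2,\qquad \Omega_B^+=\Omega_B\cap\mathbb R^n_+,\qquad \Omega_S^+=\Omega_S\cap\mathbb R^n_+ .$$
Here $\mathbb B_1^t,\mathbb S_1^t$ are the $\ell_1$ ball and sphere of radius $t$, and $\mathbb B_2,\mathbb S_2$ are the Euclidean unit ball and sphere. We exclude the degenerate radii by assuming throughout that
$$1<t<\sqrt n,\qquad\text{and we put } k=\lfloor t^2\rfloor .$$

These projections are used in sparse matrix factorization [5] and as transfer functions in neural networks [12]. Liu, Wang and Song [9] showed that the main work in each of them is finding a root of the same piecewise quadratic function. Their description still has separate cases, and the nonconvex projections jump when many entries of $v$ tie for the maximum. Since numerical methods stop at a tolerance anyway, one may hope to use that tolerance to merge the cases into a few continuous formulas. We determine how far this is possible.

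The convex projection is continuous, so from now on $\Omega$ is one of the four nonconvex sets. The input set $V$ is $\mathbb R^n\setminus\{0\}$ for $\Omega_B,\Omega_S$, and $\mathbb R^n_+\setminus\{0\}$ for $\Omega_B^+,\Omega_S^+$. Since $\Omega\subset\mathbb S_2$, problem (1.1) amounts to maximizing $v^Tx$. Put
$$h(v)=\max_{x\in\Omega}v^Tx,\qquad X_\epsilon(v)=\{x\in\Omega: v^Tx\ge(1-\epsilon)h(v)\}.$$

**Definition 1.1.** An *$\epsilon$-projector* is any map $F:V\to\Omega$ with $F(v)\in X_\epsilon(v)$ for all $v$. It *has $m$ branches* if $V$ is the union of $m$ sets such that the restriction of $F$ to each is continuous. We write $\epsilon_m(\Omega)$ for the infimum of the $\epsilon$ for which an $\epsilon$-projector with $m$ branches exists.

For example, consider a program built from arithmetic, square roots, maxima, convex projections and tests. If its tests allow $m$ execution paths, it has $m$ branches, whatever its running time.

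The results are the following.

- **Number of branches.** The least number of branches is given in the table below. The last column holds for $0<\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends on $n$ and $t$.

  | Set | Exact projection | Small positive error |
  |---|---|---|
  | $\Omega_B,\ \Omega_B^+,\ \Omega_S^+$ | $n-k+1$ | $\lceil n/k\rceil$ |
  | $\Omega_S$ | $n$ | $n$ |

- **Error with fewer branches.** Let $\Omega$ be $\Omega_B^+$ or $\Omega_S^+$, let $m<\lceil n/k\rceil$, and put $d=\lceil n/m\rceil-1$. Then
$$\epsilon_m(\Omega)=\frac{t+\sqrt{d(d+1-t^2)}}{t(d+1)}, \tag{1.2}$$
except possibly when $m=\lceil n/k\rceil-1$ and $d=k<t^2$. In particular, for fixed $t$ and $n\to\infty$, the best error of $o(n)$ branches tends to $1/t$, as does that of a single branch. For $\Omega_B$ and $m\ge2$ we prove two-sided bounds with the same limit.

- **Distance from continuous maps.** For $\Omega_B^+$ and $\Omega_S^+$, with $2\le t^2\le n-1$ and $\epsilon>0$, we compute the infimum of $\sup_v\operatorname{dist}(G(v),X_\epsilon(v))$ over all continuous $G:V\to\mathbb R^n$. For $\Omega_S^+$ and $\epsilon\le1/n$, no continuous map does better than a constant.

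### 1.1 Organization

Earlier work is reviewed in §2. Section 3 introduces an auxiliary quadratic function and collects the lemmas. The lower bounds are proved in §4, and the algorithms are given in §5. Section 6 evaluates the bounds on an example, and §7 concludes.

### 1.2 Notation

Let $e_i$ be the coordinate vectors, $\mathbf 1$ the vector of ones, and $x_{[1]}\ge\dots\ge x_{[n]}$ the ordered entries of $x$. The operations $|x|$ and $x^+$ act entrywise. Soft thresholding is $(S_\lambda(x))_i=\operatorname{sign}(x_i)(|x_i|-\lambda)^+$. Distances are Euclidean. Put
$$J(v)=\{i:|v_i|=\|v\|_\infty\},\qquad Q=\{v\in V:\|v\|_\infty=1\}.$$
Every $x\in\Omega$ satisfies $1=\|x\|_2^2\le t\|x\|_\infty$. By symmetry and Hölder's inequality, $1/t\le h\le t$ on the compact set $Q$.

For $\|z\|_2<1\le\|w\|_2$, let $R(z,w)$ be the unique point of the segment $[z,w]$ on $\mathbb S_2$. It is given by the positive root of a quadratic with negative constant term, so it is continuous in $(z,w)$.

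The *cluster set* $\Gamma_F(v)$ consists of all limits of sequences $F(v^l)$ with $v^l\to v$, including $F(v)$ itself. The *order* of $F$ is $\sup_v|\Gamma_F(v)|$. It counts the different answers that arbitrarily small perturbations of one input can produce. The map $\Gamma_F$ has a closed graph, and $\Gamma_F(v)\subset X_\epsilon(v)$ if $F$ is an $\epsilon$-projector.

## 2 Related methods

**Sparseness-enforcing projections.** Hoyer [5] introduced the projection onto $\Omega_S^+$. Theis et al. [11] proved that it is almost everywhere unique, and Thom and Palm [12] that it is almost everywhere differentiable. Liu, Wang and Song [9, §4] also described the solutions at the exceptional inputs. For $v\in V$, the projection onto $\Omega_B^+$ or $\Omega_S^+$ is nonunique exactly when $|J(v)|>t^2$.

**Remark.** This shows that an exact projector must jump. It leaves open the number of branches and the effect of a tolerance.

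**Continuous near-best approximation.** Kainen, Kůrková and Vogt [7] showed, under various hypotheses, that continuous best or near-best approximation forces uniqueness of best approximations. Tsar'kov [13] characterized the sets that admit continuous $\epsilon$-selections; see also the survey [1]. Liu and Barber [8] proved a worst-case limitation of continuous thresholding operators whose outputs have a bounded number of nonzero entries.

**Remark.** These results concern a single continuous map. Soft thresholding at a fixed sparsity level, which appears in [8], is used below to extract a small index set from a feasible vector that may have full support.

**Counting continuous rules.** Topological lower bounds on branching go back to Smale [10]. Our notions of branches and order adapt Farber's local rules and order of instability for motion planning [3]. Lemma 3.3 adapts his neighborhood retraction argument. Covering theorems have also been used to count the outputs of a rounding scheme near one input [14].

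We use the fixed point theorems of Brouwer and Kakutani, and the following classical result.

**Lemma 2.1** (Lebesgue; see [6, Ch. IV]). *If an $N$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point lies in $N+1$ of them.*

## 3 The auxiliary function

For an integer $d\ge k$, define
$$q_d(\alpha)=\alpha^2+\frac{(t-\alpha)^2}{d}.$$
This is the squared norm of a vector that puts mass $\alpha$ on one coordinate and spreads $t-\alpha$ evenly over $d$ others. Its minimum is $t^2/(d+1)<1$, attained at $\alpha=t/(d+1)$. The roots of $q_d=1$ are
$$a_d=\frac{t+\sqrt{d(d+1-t^2)}}{d+1},\qquad a_d^-=\frac{t-\sqrt{d(d+1-t^2)}}{d+1}.$$
Put $b_d=(t-a_d)/d$. Then $0<b_d<t/(d+1)<a_d<1$, and the right side of (1.2) is $a_d/t$.

The first part of the next lemma is used in the algorithms, and the second in the lower bound.

**Lemma 3.1.** *Let $k\le d\le n-1$.*

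*(i) If $w$ has at most $d+1$ nonzero entries, $\|w\|_1=t$ and $\|w\|_\infty\ge a_d$, then $\|w\|_2\ge1$.*

*(ii) Let $x\in\Omega_B^+$ and $T(x)=\{i:x_i>x_{[d+1]}\}$, so that $|T(x)|\le d$. If $v\ge0$ vanishes on $T(x)$, then*
$$v^Tx\le b_d\,(v_{[1]}+\dots+v_{[d]}). \tag{3.1}$$

*Proof.* (i) By the Cauchy–Schwarz inequality, $\|w\|_2^2\ge q_d(\|w\|_\infty)\ge1$.

(ii) Put $\beta=x_{[d+1]}$, $\gamma=\|(x-\beta\mathbf 1)^+\|_1$ and $\alpha=\beta+\gamma$. Every entry of $x$ is at most $\alpha$, so $\alpha\ge1/t>t/(d+1)$. Also $t\ge\|x\|_1\ge\gamma+(d+1)\beta$, which gives $0\le\beta\le(t-\alpha)/d$. Hence
$$1=\sum_i x_i\min(x_i,\beta)+\sum_i x_i(x_i-\beta)^+\le\beta t+\alpha\gamma=\alpha^2+\beta(t-\alpha)\le q_d(\alpha).$$
As $\alpha$ lies to the right of the minimizer of $q_d$, we get $\alpha\ge a_d$, and therefore $\beta\le b_d<\alpha$.

Thus $\gamma>0$, the set $T(x)$ is nonempty, and
$$\sum_{i\in T(x)}x_i=|T(x)|\beta+\gamma\ge a_d.$$
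The entries of $x$ outside $T(x)$ lie in $[0,b_d]$ and sum to at most $t-a_d=db_d$. This gives (3.1). ∎

Each of $\Omega_B,\Omega_B^+,\Omega_S^+$ has the form $P\cap\mathbb S_2$, where $P$ is the polytope $\mathbb B_1^t$, $\mathbb B_1^t\cap\mathbb R^n_+$ or $\mathbb S_1^t\cap\mathbb R^n_+$, respectively. Let $C=P\cap\mathbb B_2$. The following facts are essentially those of [9, §4]; we include a short proof.

**Lemma 3.2.** *Let $\Omega\in\{\Omega_B,\Omega_B^+,\Omega_S^+\}$ and $v\in V$.*

*(i) $h(v)=\max_{y\in C}v^Ty$.*

*(ii) If $|J(v)|\le k$, the projection of $v$ is unique.*

*(iii) If $|J(v)|>k$, the projections of $v$ are the points $x\in\Omega_S$ supported in $J(v)$ with $v_ix_i\ge0$ for all $i$.*

*Proof.* (i) For $i\in J(v)$, the point $w=t\operatorname{sign}(v_i)e_i$ maximizes $v^Tx$ over $P$. If $y\in C$ and $\|y\|_2<1$, then $R(y,w)\in\Omega$ is at least as good as $y$.

(ii) The midpoint $y$ of two distinct projections has $\|y\|_2<1$. By (i) it maximizes $v^Tx$ locally over $P$, and hence globally. So $y$ is supported in $J(v)$ and $\|y\|_1=t$. This gives $\|y\|_2\ge t/\sqrt k\ge1$, a contradiction.

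(iii) These are the points of $\Omega$ that attain Hölder's bound $t\|v\|_\infty$. One of them is obtained by placing $(a_k,b_k,\dots,b_k)$ on $k+1$ indices of $J(v)$, with the signs of $v$. ∎

Definition 1.1 allows arbitrary sets, so a branch may behave badly near the boundary of its domain. The next lemma shows that it is nevertheless enough to bound the order.

**Lemma 3.3.** *If there is an $\epsilon$-projector with $m$ branches, then for every $\epsilon'>\epsilon$ there is an $\epsilon'$-projector of order at most $m$.*

*Proof.* The set $\Omega$ is compact and semialgebraic, hence triangulable [2, Ch. 9]. So there is a continuous retraction $\pi$ of a neighborhood of $\Omega$ onto $\Omega$ [4, Theorem A.7].

Let $Q=E_1\cup\dots\cup E_m$, with the given projector $F$ continuous on each $E_j$. Fix $\eta>0$ and $j$. For $v\in E_j$ choose $0<r_v\le\eta$ such that $\|F(v')-F(v)\|_2\le\eta$ for all $v'\in E_j$ within $2r_v$ of $v$. Let $U_j$ be the union of the open balls in $Q$ with centers $v\in E_j$ and radii $r_v$. Take a locally finite partition of unity $(\chi_v)$ on $U_j$ subordinate to these balls, and put
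$$G_j(u)=\sum_v\chi_v(u)F(v).$$

Given $u\in U_j$, let $v$ have the largest radius among the centers with $\chi_v(u)>0$. All other such centers are within $2r_v$ of $v$. Hence $\|G_j(u)-F(v)\|_2\le\eta$ and $\|u-v\|_2\le\eta$. By compactness and $h\ge1/t$, for small $\eta$ the point $\pi(G_j(u))$ is defined and lies in $X_{\epsilon'}(u)$, for all $j$ and all $u\in U_j$.

Choose closed sets $A_j\subset U_j$ that still cover $Q$. On input $v$, put $u=v/\|v\|_\infty$ and return $\pi(G_j(u))$ for the least $j$ with $u\in A_j$. Every cluster value at $v$ is one of the points $\pi(G_j(u))$ with $u\in A_j$, and there are at most $m$ of these. ∎

## 4 Lower bounds

If $F$ is an $\epsilon$-projector onto $\Omega_B$ or $\Omega_S$, then $v\mapsto|F(v)|$, restricted to $v\ge0$, is an $\epsilon$-projector onto $\Omega_B^+$ or $\Omega_S^+$. Taking absolute values increases neither the order nor distances. It therefore suffices to prove Theorems 4.1 and 4.4 for the nonnegative sets.

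### 4.1 Fewer than $\lceil n/k\rceil$ branches

The idea is to find an input that is zero on the coordinates where the returned vector is largest.

**Theorem 4.1.** *Let $\Omega$ be any of the four sets, let $1\le m<\lceil n/k\rceil$, and put $d=\lceil n/m\rceil-1$. Suppose that $F$ is an $\epsilon$-projector of order at most $m$.*

*(i) If $d\ge t^2$ or $n-md\ge t^2$, then $\epsilon\ge a_d/t$.*

*(ii) Otherwise $d=k<t^2$, $m=\lceil n/k\rceil-1$, and $\epsilon\ge(a_k-a_k^-)/(t-a_k^-)>0$.*

*By Lemma 3.3, the same bounds hold for $\epsilon_m(\Omega)$.*

*Proof.* We have $k\le d\le n-1$ and $md<n$. For $\eta>0$, let $K_i$ be the closure of
$$\{v\in Q: F(v)_i\ge F(v)_{[d+1]}+\eta\}.$$
If $v\in K_i$, then $i\in T(x)$ for some $x\in\Gamma_F(v)$. So no point lies in more than $md$ of the sets $K_1,\dots,K_n$. By compactness, there is $\delta>0$ such that each point of $[0,1]^n$ is at distance less than $\delta$ from at most $md$ of them.

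Define a continuous map $f:[0,1]^n\to[0,1]^n$ by
$$f(v)_i=\min\{1,\operatorname{dist}(v,K_i)/\delta\},$$
with value $1$ if $K_i$ is empty. Brouwer's theorem gives a fixed point $v^\eta$. At least $n-md\ge1$ of its entries equal $1$, so $v^\eta\in Q$. Put $x^\eta=F(v^\eta)$. If $x^\eta_i\ge x^\eta_{[d+1]}+\eta$, then $v^\eta\in K_i$, and so $v^\eta_i=0$.

Let $\eta\to0$ along a sequence on which $(v^\eta,x^\eta)$ converges to some $(v,x)$. Then $x\in X_\epsilon(v)$, at least $n-md$ entries of $v$ equal $1$, and $v$ vanishes on $T(x)$. With $s=v_{[1]}+\dots+v_{[d]}\in[1,d]$, Lemma 3.1(ii) gives
$$(1-\epsilon)h(v)\le b_d\,s. \tag{4.1}$$

(i) Suppose $d\ge t^2$. The vector with entries $t/d$ at the $d$ largest positions of $v$, and zeros elsewhere, lies in $C$. So $h(v)\ge ts/d$ by Lemma 3.2(i). Suppose instead $n-md\ge t^2$. Spreading mass $t$ evenly over $J(v)$ gives a point of $C$, so $h(v)=t\ge ts/d$. In both cases (4.1) yields $1-\epsilon\le db_d/t=1-a_d/t$.

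(ii) From $k\le d<t^2$ we get $d=k$. From $n-mk<t^2$ we get $n\le(m+1)k$, and hence $m=\lceil n/k\rceil-1$. Since $q_k(0)>1$, we have $a_k^->0$. Put $(t-a_k^-)/k$ at the $k$ largest positions of $v$ and $a_k^-$ at one more position. This vector lies in $\Omega_S^+$, so $h(v)\ge(t-a_k^-)s/k$. Now (4.1) gives $1-\epsilon\le(t-a_k)/(t-a_k^-)$. ∎

**Remark.** Case (ii) cannot be merged with case (i). For $n=2$, the set $\Omega_S^+$ consists of $(a_1,b_1)$ and $(b_1,a_1)$. A continuous projector is constant, so $\epsilon_1=1-b_1/a_1$. This equals the bound in (ii) and is smaller than $a_1/t$.

### 4.2 Projection onto $\mathbb S_1^t\cap\mathbb S_2$

The signed sphere–sphere problem has a second obstruction. A very sparse input must be made denser, and signs must be chosen for the new entries.

**Theorem 4.2.** *There is $\epsilon_0=\epsilon_0(n,t)>0$ such that every $\epsilon_0$-projector onto $\Omega_S$ has order at least $n$ and needs at least $n$ branches.*

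*Proof.* Every $x\in\Omega_S$ satisfies $1\ge q_{n-1}(|x_n|)$. By the equality case of Cauchy–Schwarz, the projections of $e_n$ are exactly
$$(\pm b_{n-1},\dots,\pm b_{n-1},a_{n-1}).$$
They have no zero entry. By compactness, the same holds for all projections of all points of the cube $W=[-\eta,\eta]^{n-1}\times\{1\}$, for some $\eta>0$. Moreover, a projection $x$ of $v$ has $v_ix_i\ge0$ for all $i$, since otherwise a sign change would improve it.

Call $(v,x)\in W\times\Omega_S$ *bad* if $x$ has a zero entry, or if $|v_i|=\eta$ and $v_ix_i\le0$ for some $i<n$. The bad pairs form a compact set on which $v^Tx<h(v)$. So there is $\epsilon'>0$ such that no pair with $x\in X_{\epsilon'}(v)$ is bad.

Let $F$ be an $\epsilon'$-projector. For $s\in\{\pm1\}^{n-1}$, let $W_s$ be the closure of the set of $v\in W$ for which the first $n-1$ entries of $F(v)$ have signs $s$. These sets cover $W$. Cluster values at points of $W$ have no zero entry, so each $v\in W_s$ has a cluster value with signs $s$. It follows that $W_s$ misses the facet $v_i=-s_i\eta$ for every $i<n$.

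By Lemma 2.1, some $v$ lies in $n$ of the sets $W_s$, and it has $n$ distinct cluster values. Take $\epsilon_0=\epsilon'/2$ and apply Lemma 3.3. ∎

### 4.3 Exact projection

**Theorem 4.3.** *Every $0$-projector $F$ onto $\Omega_B$, $\Omega_B^+$ or $\Omega_S^+$ needs at least $n-k+1$ branches.*

*Proof.* Fix a finite cover of $V$ by pieces on which $F$ is continuous. For $j=n,n-1,\dots,k+1$ we construct a positive vector $v$ with $|J(v)|=j$, an open neighborhood $U$ of $v$, and $n-j$ *excluded* pieces, with the following property:

> No $u\in U$ for which $F(u)$ is supported in $J(v)$ lies in an excluded piece.

Start with $v=\mathbf 1$ and no excluded pieces. At each stage $F(v)$ is supported in $J(v)$ by Lemma 3.2(iii), so $v$ lies in a piece $E$ that is not excluded.

If $j>k+1$, choose $i\in J(v)$ with $F(v)_i>0$. Shrink $U$ so that $F(u)_i>0$ on $E\cap U$, and then decrease $v_i$ slightly, staying in $U$. This removes $i$ from $J(v)$, so $E$ can be excluded as well.

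If $j=k+1$, choose $y\in\Omega_S^+$ supported in $J(v)$ with $y\ne F(v)$. This is possible because $a_k\ne b_k$. For $\eta>0$, the point $y$ is the only projection of $v+\eta y$, since it maximizes $v^Tx$ and uniquely maximizes $y^Tx$. For small $\eta$, this input lies in no excluded piece, and by continuity it does not lie in $E$. So there are at least $(n-k-1)+2$ pieces. ∎

### 4.4 The size of the jumps

For $0\le\epsilon\le a_{n-1}/t$, define
$$\sigma_\epsilon=\sqrt{1-q_{n-1}\big(t\max\{\epsilon,1/n\}\big)} .$$
Thus $\sigma_\epsilon=\sqrt{1-t^2/n}$ for $\epsilon\le1/n$, and $\sigma_\epsilon=0$ at $\epsilon=a_{n-1}/t$.

**Theorem 4.4.** *Let $\Omega$ be any of the four sets, with $t^2\le n-1$ and $0\le\epsilon\le a_{n-1}/t$.*

*(i) Every continuous $G:V\to\mathbb R^n$ satisfies $\sup_v\operatorname{dist}(G(v),X_\epsilon(v))\ge\sigma_\epsilon$.*

*(ii) Every $\epsilon$-projector $F$ has a cluster set of diameter at least $\sqrt2\,\sigma_\epsilon$.*

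*Proof.* Let $\Delta=\{v\ge0:\|v\|_1=1\}$. For (i), let $\sigma$ be the supremum, which we may assume finite, and put
$$\Gamma(v)=\{x\in X_\epsilon(v):\|x-G(v)\|_2\le\sigma\}.$$
For (ii), put $\Gamma=\Gamma_F$. In both cases $\Gamma$ has nonempty compact values and a closed graph over $\Delta$. By Carathéodory's theorem, so does $\operatorname{conv}\Gamma$.

As in the usual proof of the Gale–Nikaido–Debreu lemma, apply Kakutani's theorem on $\Delta\times C$ to
$$(v,y)\mapsto\Big(\operatorname*{argmin}_{u\in\Delta}u^Ty\Big)\times\operatorname{conv}\Gamma(v).$$
We obtain $v\in\Delta$ and $y\in\operatorname{conv}\Gamma(v)$ with
$$\beta:=\min_i y_i=v^Ty\ge(1-\epsilon)h(v).$$

If all entries of $y$ are equal, then $\|y\|_2^2\le t^2/n=q_{n-1}(t/n)$.

Otherwise $v$ has a zero entry. The vector with entries $t/(n-1)$ at all other positions lies in $C$, so $h(v)\ge t/(n-1)$. Since also $\beta\le t/n$, the number $\alpha=t-(n-1)\beta$ lies in $[t/n,\epsilon t]$. The vector $y-\beta\mathbf 1$ is nonnegative with sum at most $t-n\beta$, so
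$$\|y\|_2^2\le n\beta^2+2\beta(t-n\beta)+(t-n\beta)^2=q_{n-1}(\alpha).$$

Since $q_{n-1}$ increases on $[t/n,\infty)$, both cases give $1-\|y\|_2^2\ge\sigma_\epsilon^2$. Write $y=\sum_l\theta_lx^l$ as a convex combination of unit vectors $x^l\in\Gamma(v)$. Part (i) follows from
$$\sigma^2\ge\sum_l\theta_l\|x^l-G(v)\|_2^2\ge\sum_l\theta_l\|x^l-y\|_2^2=1-\|y\|_2^2 .$$
Part (ii) follows from $\sum_{l,l'}\theta_l\theta_{l'}\|x^l-x^{l'}\|_2^2=2(1-\|y\|_2^2)$. ∎

## 5 Proposed algorithms

### 5.1 Exact projection by counting ties

**Proposition 5.1.** *There are $0$-projectors with $n-k+1$ branches onto $\Omega_B$, $\Omega_B^+$ and $\Omega_S^+$, and with $n$ branches onto $\Omega_S$.*

*Proof.* Consider the first three sets. If $|J(v)|\le k$, return the unique projection. This is continuous on $\{|J|\le k\}$, because its graph is closed and $\Omega$ is compact. Otherwise place $(a_k,b_k,\dots,b_k)$ on the first $k+1$ indices of $J(v)$, with the signs of $v$. We have $J(u)\subset J(v)$ for $u$ near $v$, so this rule is locally constant on each of the $n-k$ sets $\{|J|=j\}$, $k<j\le n$.

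For $\Omega_S$, apply the rule for $\Omega_S^+$ to $|v|$ and restore the signs, treating zero as positive. Let $Z(v)=\{i:v_i=0\}$. The number $|J(v)|+|Z(v)|$ lies in $\{1,\dots,n\}$. Neither $J$ nor $Z$ can grow under a small perturbation. On each level set of this number, both sets and all signs are therefore locally constant, and the rule is continuous. ∎

### 5.2 The block method

Let $\Omega\in\{\Omega_B,\Omega_B^+,\Omega_S^+\}$. The method finds a nearly optimal point of $P$ strictly inside $\mathbb B_2$. It then moves toward a sparse point of $P$ until it reaches $\mathbb S_2$. Its only discontinuous decision is the choice of a block of coordinates.

> **Algorithm 1 (block method).** Fix blocks $\mathcal I_1,\mathcal I_2,\dots$ covering $\{1,\dots,n\}$, a number $a\in[0,1)$, and $\delta\in(0,1/2)$.
>
> 1. Replace $v$ by $v/\|v\|_\infty$.
> 2. Set $z=(1-\delta)\operatorname{proj}_C(v/\delta)+\delta(t/n)\mathbf 1$.
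> 3. Choose the first block $\mathcal I_j$ that meets $J(v)$. Let $u$ equal $v$ on $\mathcal I_j$ and $0$ elsewhere.
> 4. Set $p=S_{1-\delta}(u)/\|S_{1-\delta}(u)\|_1$.
> 5. Set $w=ae_i+(t-a)p$, where $i=\min\mathcal I_j$.
> 6. Output $R(z,w)$.

For the blocks used below, the cost is one convex projection, one quadratic equation and $O(n)$ further operations.

**Theorem 5.2.** *The following bounds hold.*

*(i) If $m\ge\lceil n/k\rceil$, then $\epsilon_m(\Omega)=0$ for $\Omega=\Omega_B,\Omega_B^+,\Omega_S^+$.*

*(ii) If $m<\lceil n/k\rceil$ and $d=\lceil n/m\rceil-1$, then $\epsilon_m(\Omega)\le a_d/t$ for $\Omega=\Omega_B^+,\Omega_S^+$.*

*(iii) If $2\le m<\lceil n/k\rceil$ and $d'=\lceil(n-1)/(m-1)\rceil$, then $\epsilon_m(\Omega_B)\le a_{d'}/t$.*

*Proof.* For $v\in Q$, call $y\in P$ *good* if
$$v^Ty\ge(1-a/t-3t^2\delta)\,h(v).$$
The good points form a convex set. Since $1/t\le h(v)\le t$, a point $y\in P$ is good whenever
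$$v^Ty\ge h(v)-3t\delta\quad\text{or}\quad v^Ty\ge t-a-t\delta. \tag{5.1}$$

The point $\operatorname{proj}_C(v/\delta)$ maximizes $v^Ty-\frac\delta2\|y\|_2^2$ over $C$, so its inner product with $v$ is at least $h(v)-\delta/2$. The averaging in Step 2 loses at most $2t\delta$. Hence $z$ is good. It is continuous in $v$, and $\|z\|_2<1$ because $t<\sqrt n$. Also $v^Tp\ge1-\delta$, and $p$ is continuous on the set of inputs that choose a given block.

It remains to make $w$ good, with $\|w\|_2\ge1$, and continuous on each of at most $m$ sets. The output is then a good point of $\Omega$, and we let $\delta\to0$.

(i) Take $\lceil n/k\rceil$ disjoint blocks of size at most $k$, and $a=0$. Then $w=tp$ satisfies (5.1), and $\|w\|_2\ge t/\sqrt k\ge1$.

(ii) Take at most $m$ disjoint blocks of size at most $d+1$, and $a=a_d$. Since $v\ge0$ and $p\ge0$, the point $w$ lies in $P$ and satisfies (5.1). Lemma 3.1(i) gives $\|w\|_2\ge1$.

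(iii) Note that $k\le d'\le n-1$. Divide $\{1,\dots,n-1\}$ into $m-1$ blocks of size at most $d'$, and add the index $n$ to each. Take $a=a_{d'}$ and distinct numbers $\tau_1,\dots,\tau_{m-1}\in[-\delta,\delta]$. When block $j$ is chosen, replace Step 5 by
$$w=sae_n+(t-a)p,\qquad s=\begin{cases}1,&v_n\ge\tau_j,\\-1,&v_n<\tau_j.\end{cases}$$
Then $sv_n\ge-\delta$, which gives (5.1). If $p_n\ne0$, then $|v_n|>1-\delta>\delta$, so $p_n$ has sign $s$. Hence $\|w\|_1=t$ and $|w_n|\ge a$, and Lemma 3.1(i) applies.

For $j<m$, branch $j$ consists of the inputs that choose block $j$ and have $v_n\ne\tau_j$ after normalization. All other inputs form branch $m$. There $v_n=\tau_j$ determines the chosen block, so that block is locally constant and $s=1$. Thus $w$ is continuous on each branch. ∎

Theorems 4.1–4.3, Proposition 5.1 and Theorem 5.2(i) establish the table in §1. Theorems 4.1(i) and 5.2(ii) establish (1.2). The limits stated after (1.2) follow from these bounds and Theorem 5.2(iii), since $a_d\to1$ as $d\to\infty$ with $t$ fixed.

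### 5.3 The closest continuous map

A variant of the block method matches Theorem 4.4(i).

**Theorem 5.3.** *Let $\Omega$ be $\Omega_B^+$ or $\Omega_S^+$, with $2\le t^2\le n-1$. For $0<\epsilon\le a_{n-1}/t$,*
$$\inf_{G\text{ continuous}}\ \sup_{v\in V}\operatorname{dist}(G(v),X_\epsilon(v))=\sigma_\epsilon .$$
*For larger $\epsilon$ the infimum is $0$.*

*Proof.* The last claim is Theorem 5.2(ii) with $m=1$, and the lower bound is Theorem 4.4(i).

For the upper bound, choose $0\le a<\epsilon t$ and $\delta$ with $a/t+3t^2\delta\le\epsilon$. Run Steps 1–5 with a single block, so that $z$ and $w=ae_1+(t-a)p$ are good and continuous on $V$. Put
$$G(v)=\begin{cases}R(z,w),&\|w\|_2\ge1,\\ w,&\|w\|_2\le1.\end{cases}$$
The two definitions agree when $\|w\|_2=1$, so $G$ is continuous. In the first case, $G(v)\in X_\epsilon(v)$.

Suppose $\|w\|_2<1$. Let $i$ maximize $w_i$ over the support of $p$, and put $w'=ae_1+(t-a)e_i$. This point is good because $v_i>1-\delta$, and $\|w'\|_2^2\ge t^2/2\ge1$. Hence $x=R(w,w')$ lies in $X_\epsilon(v)$. Moreover,
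$$w^T(w'-w)=(t-a)(w_i-w^Tp)\ge0.$$
Using $w_1\ge a$, we obtain
$$\|x-w\|_2^2=1-\|w\|_2^2-2w^T(x-w)\le1-q_{n-1}(w_1)\le1-q_{n-1}(\max\{a,t/n\}).$$
Letting $a$ increase to $\epsilon t$ completes the proof. ∎

**Remark.** Every point of $\Omega_S^+$ is at distance $\sqrt{1-t^2/n}$ from $(t/n)\mathbf 1$. So for this set and $\epsilon\le1/n$, the infimum in Theorem 5.3 is attained by a constant map. In particular, no feedforward network with continuous activations has a smaller worst-case distance, regardless of its size.

## 6 Numerical illustration

Take $n=1000$ and $t=4$. This corresponds to a Hoyer sparseness of about $0.9$, the level used in the experiments of [9]. The table evaluates the formulas proved above to three decimals. Its first row is also a lower bound for $\epsilon_m(\Omega_B)$.

| $m$ | 1 | 2 | 10 | 50 | 62 | 63 |
|---|---|---|---|---|---|---|
| $\epsilon_m(\Omega_B^+)=\epsilon_m(\Omega_S^+)$ | 0.249 | 0.248 | 0.238 | 0.159 | 0.118 | 0 |
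| Upper bound for $\epsilon_m(\Omega_B)$ | – | 0.249 | 0.239 | 0.173 | 0.137 | 0 |

For these three sets, 62 branches cannot bring the error below $2/17$, while 63 branches achieve any positive error. Exact projection needs 985 branches.

Allowing a $5\%$ error barely reduces the jumps. By Theorem 4.4(ii), every $0.05$-projector onto $\Omega_S^+$ has two cluster values at one input that are more than $1.37$ apart. No two nonnegative unit vectors are more than $\sqrt2$ apart.

## 7 Conclusions

The ball–ball, ball–sphere and sphere–sphere projections share one scalar equation, but at a sufficiently small positive tolerance they need $1$, $\lceil n/\lfloor t^2\rfloor\rceil$ and $n$ continuous branches, respectively. For the nonnegative nonconvex problems, (1.2) gives the exact cost of using fewer branches, and the block method approaches it.

We have not determined $\epsilon_m$ exactly in the case of Theorem 4.1(ii), or for the signed sets below their branch thresholds. All our lower bounds are worst-case statements about continuity. They do not limit running time or accuracy on typical inputs.

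## References

[1] A. R. Alimov, K. S. Ryutin, I. G. Tsar'kov. Existence, uniqueness, and stability of best and near-best approximations. *Russian Math. Surveys* 78 (2023), 399–442.

[2] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] M. Farber. Instabilities of robot motion. *Topology Appl.* 140 (2004), 245–266.

[4] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[5] P. O. Hoyer. Non-negative matrix factorization with sparseness constraints. *J. Mach. Learn. Res.* 5 (2004), 1457–1469.

[6] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[7] P. C. Kainen, V. Kůrková, A. Vogt. Geometry and topology of continuous best and near best approximations. *J. Approx. Theory* 105 (2000), 252–262.

[8] Haoyang Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

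[9] Hongying Liu, H. Wang, M. Song. A unified approach for projections onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres. arXiv:1911.03946, 2019.

[10] S. Smale. On the topology of algorithms, I. *J. Complexity* 3 (1987), 81–89.

[11] F. J. Theis, K. Stadlthanner, T. Tanaka. First results on uniqueness of sparse non-negative matrix factorization. *Proc. EUSIPCO*, 2005.

[12] M. Thom, G. Palm. Sparse activity and sparse connectivity in supervised learning. *J. Mach. Learn. Res.* 14 (2013), 1091–1143.

[13] I. G. Tsar'kov. Continuous $\varepsilon$-selection. *Sb. Math.* 207 (2016), 267–285.

[14] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv preprint, 2022.
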